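# Spurious Roots of Implicit Gradient Descent for Two-Layer Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of implicit gradient descent (IGD) is defined either as a root of a nonlinear equation or as the minimizer of a proximal subproblem. In the training of physics-informed neural networks (PINNs), the two definitions have been used interchangeably. We determine when this is justified for two-layer PINNs of width $m$, and find three critical orders for the learning rate. Up to order $1$, the equation has exactly one root in the whole parameter space, although the subproblem is never convex. Up to order $\sqrt m$, only the minimizer lowers the loss among the roots. Up to order $m$, only the minimizer lowers the proximal objective among the roots. For the tanh activation and samples in general position, all three orders are sharp: beyond each of them, exponentially many spurious roots pass the corresponding test. For certain samples, exponentially many of these roots are local minimizers of the subproblem.

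## 1. Introduction

Physics-informed neural networks [1] solve a partial differential equation (PDE) by minimizing a loss $L$ made of squared residuals at sample points. This loss is often stiff, which forces gradient descent to take small steps. Li, Chen and Huang [2] therefore proposed implicit gradient descent. Given the current weights $\bar w$ and a learning rate $\eta>0$, IGD takes as its next iterate a root of

$$w=\bar w-\eta\nabla L(w).\tag{1.1}$$

In practice, one applies an inner solver such as L-BFGS to the subproblem

$$\min_w\ \Phi(w):=\tfrac12|w-\bar w|^2+\eta L(w).\tag{1.2}$$

Xu, Du, Kong, Shan, Huang and Li [3] proved that IGD trains sufficiently wide two-layer PINNs at a linear rate, for any given $\eta$. They describe (1.1) and (1.2) as equivalent, and their proof uses both. However, the roots of (1.1) are all the stationary points of $\Phi$. We call a root *spurious* if it is not a global minimizer of $\Phi$.

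An inner solver cannot ordinarily check global minimality. It can check the *loss test* $L(w)\le L(\bar w)$, or the stronger *proximal test* $\Phi(w)\le\Phi(\bar w)$. This raises the question studied here: **for which learning rates does the implicit equation, alone or with one of these tests, determine the step?**

### 1.1 Contributions

For fixed samples and growing width $m$, the answer is as follows.

| Accepted roots | Critical order of $\eta$ |
|---|---|
| all roots | $1$ |
| roots passing the loss test | $\sqrt m$ |
| roots passing the proximal test | $m$ |

- Below each threshold, the global minimizer is the only accepted root, at every iteration (Theorem 3.1). The roots are not assumed to lie near the initialization.
- Above each threshold, at least $1.9^m$ spurious roots are accepted (Theorem 3.2). This holds for tanh, every source term, all boundary values and all samples in general position.
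- For suitable samples, the same orders remain sharp when only local minimizers of $\Phi$ are accepted (Theorem 3.3).

### 1.2 Related Work

**Implicit schemes:** Equation (1.1) has one root if $\nabla^2L\succeq-\Lambda I$ and $\eta\Lambda<1$; see [4] for such one-sided Lipschitz conditions. The PINN loss satisfies no such bound (Remark 2.2), and implicit schemes can have several solutions at arbitrarily small step sizes [5]. Dello Schiavo, Maas and Pedrotti [6] prove linear convergence of proximal sequences under a local Polyak–Łojasiewicz condition. Their steps are global minimizers by definition.

**Wide networks:** The analyses of IGD in [2, 3] follow the Gram matrix method of [7]. We use the variant that perturbs the Jacobian, as in [8]. The Hessian of a wide network is of order $m^{-1/2}$ near the initialization [9], which gives local convexity of $\Phi$ for $\eta$ up to roughly $\sqrt m$. This does not reach order $m$, and it gives no information on distant roots. Riedl, Sirignano and Spiliopoulos [10] prove that the regularized Newton step of a wide PINN is well defined; that step is a linear system.

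**Loss landscapes:** Critical points of wide networks are usually built by duplicating the neurons of a narrower one [11, 12]. This does not work for $\Phi$, which ties each neuron to its own random center. We instead decouple the neurons by a multiplier and average over their possible positions, an idea from duality for separable problems [13]. We know of no earlier result on the number of roots of (1.1) for wide networks.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb B_R$ for the closed ball of radius $R$ about $0$, and $\operatorname{avg}$ for $\frac1m\sum_{r=1}^m$. A vector $v\in\mathbb R^{d+1}$ is split as $(v_0,v')$ with $v'\in\mathbb R^d$. The standard Gaussian measure on $\mathbb R^{d+1}$ is $\gamma$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ depend only on the activation and on bounds for the data $f,g$ below. We call them universal.

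## 2. Preliminaries

We adopt the setting of [3]. The PDE is

$$\partial_{x_0}u-\sum_{i=1}^d\partial_{x_i}^2u=f\ \text{ in }(0,T)\times\Omega,\qquad u=g\ \text{ on }(\{0\}\times\Omega)\cup([0,T]\times\partial\Omega).$$

Here $\Omega\subset\mathbb R^d$ is open, $f,g$ are bounded, and $[0,T]\times\bar\Omega\subset\mathbb B_1$. The network is $u(x;w)=m^{-1/2}\sum_{r=1}^ma_r\sigma(w_r\cdot x)$. The initial weights $w_r(0)\sim\gamma$ and the uniform signs $a_r$ are independent, and only $w$ is trained.

Let $x_1,\dots,x_{n_1}$ be the interior samples, let $y_1,\dots,y_{n_2}$ be the boundary samples, and put $n=n_1+n_2$. One neuron contributes to the residuals through the map $\varphi:\mathbb R^{d+1}\to\mathbb R^n$ given by

$$\varphi_p(v)=\frac{v_0\sigma'(v\cdot x_p)-|v'|^2\sigma''(v\cdot x_p)}{\sqrt{n_1}},\qquad\varphi_{n_1+j}(v)=\frac{\sigma(v\cdot y_j)}{\sqrt{n_2}}.$$

Let $b$ have entries $f(x_p)/\sqrt{n_1}$ and $g(y_j)/\sqrt{n_2}$. The residual and the loss are

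$$e(w)=\frac1{\sqrt m}\sum_{r=1}^ma_r\varphi(w_r)-b,\qquad L(w)=\tfrac12|e(w)|^2 .$$

Put $J(w)=De(w)$, $G(w)=J(w)J(w)^T$, $G^\infty=\mathbb E\,G(w(0))$ and $\lambda_0=\lambda_{\min}(G^\infty)$. We abbreviate $L(w(k))$ to $L(k)$.

**Assumption 2.1.** The activation is $C^4$, $\sigma'$ is bounded, and $|\sigma^{(k)}(z)|\lesssim\exp(-|z|)$ for $k=2,3,4$. Moreover, $\lambda_0>0$.

Direct differentiation then gives

$$|\varphi(v)|+\|D\varphi(v)\|_F+\|D^2\varphi(v)\|+|D\varphi(v)v|\lesssim(1+|v|)^2 .\tag{2.1}$$

The bound on the last term uses that $z\sigma''(z)$ and $z\sigma'''(z)$ are bounded.

**Remark 2.1.** The derivative bounds hold for tanh, the logistic function and softplus. For these activations, $\lambda_0>0$ when no two samples are parallel [3, Lemma 3.2].

For tanh this is quickly seen. It suffices to show that $\theta\cdot\varphi$ is not constant for $\theta\ne0$. Restrict it to a generic line $s\mapsto s\hat v$. Among the components with $\theta_i\neq0$, exactly one has complex poles nearest to $s=0$, and these cannot cancel.

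**Remark 2.2.** If $n_1\ge1$ and no two samples are parallel, then $\Phi$ is non-convex for every $\eta>0$ and each of these activations. Take $\hat v\perp x_1$ that is orthogonal to no other sample. Then $\hat v'\neq0$, because $x_1$ has a positive time coordinate. Put $w_1=s\hat v+zx_1/|x_1|^2$ and fix the other neurons. As $s\to\infty$, $s^{-4}\Phi$ tends to a positive multiple of $\sigma''(z)^2$, which is not convex in $z$.

The *multiplier* of a root $w$ is $\beta=\eta\,e(w)/\sqrt m$. In terms of it, (1.1) reads

$$w_r+a_rD\varphi(w_r)^T\beta=\bar w_r\quad(1\le r\le m),\qquad\operatorname{avg}\,a_r\varphi(w_r)=\frac\beta\eta+\frac b{\sqrt m},\tag{2.2}$$

and $L(w)=m|\beta|^2/(2\eta^2)$.

## 3. Main Results

We first exclude spurious roots and then construct them. The proofs are in the Appendix. Put $\rho_r=2+|w_r(0)|$. For $\delta\in(0,1)$, put $B^2=C(d+\log(m/\delta))$ with $C$ large.

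**Lemma 3.1.** Suppose that, for a sufficiently large universal $C$,

$$m\ge\frac{Cd^2}{\delta}\left(\frac{B^4}{\lambda_0^2}+\frac{d^4}{\lambda_0^3}\right).\tag{3.1}$$

Then with probability at least $1-\delta$,

$$G(w(0))\succeq\tfrac34\lambda_0I,\qquad\max_r\rho_r\le B,\qquad\operatorname{avg}\rho_r^8\lesssim d^4,\qquad L(0)\lesssim d^2/\delta .\tag{3.2}$$

A small multiplier keeps every neuron near its center.

**Lemma 3.2.** There are universal $c_0,C_0$ with the following property. If $\max_r|\bar w_r-w_r(0)|\le1$ and $w$ is a root with $|\beta|\le c_0$, then for all $r$,

$$1+|w_r|\le2\rho_r,\qquad|w_r-\bar w_r|\le C_0|\beta|\rho_r^2 .$$

With a small universal $c_1$, define

$$\beta_{\rm in}=\frac{2|e(w(0))|}{\lambda_0\sqrt m},\qquad\beta_{\rm out}=\frac{c_1\sqrt{\lambda_0}}{d^2}.$$

Since $\lambda_0\le\operatorname{tr}G^\infty\lesssim d^2$, we may assume $\beta_{\rm out}\le c_0<1$. By (3.1) and (3.2),

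$$\beta_{\rm in}\le c_2\min\{B^{-2},\beta_{\rm out}\},\tag{3.3}$$

where $c_2$ can be made as small as we wish by enlarging the constant in (3.1). The following property of the current weights will be propagated by induction.

**Condition 1.** $L(\bar w)\le L(0)$, and $|\bar w_r-w_r(0)|\le C_0\beta_{\rm in}\rho_r^2$ for all $r$.

**Lemma 3.3.** Assume (3.1), (3.2) and Condition 1. For every $\eta>0$, exactly one root has $|\beta|\le\beta_{\rm out}$. It is the unique global minimizer of $\Phi$, and

$$|e(w)|\le(1+\eta\lambda_0/2)^{-1}|e(\bar w)| .\tag{3.4}$$

Every other root satisfies

$$L(w)\gtrsim\frac{\lambda_0m}{d^4\eta^2},\qquad|w-\bar w|^2\gtrsim\frac{\lambda_0^2m}{d^4}.\tag{3.5}$$

We call this minimizer the *principal root*.

To exclude all other roots at small $\eta$, we must deal with the quadratic growth of $\varphi$, which matches that of the proximal term. If $\varphi$ were homogeneous of degree two, Euler's identity would give this growth a favorable sign. It is not homogeneous, but a modified radial direction restores the identity up to a linear error. This is the test-field idea behind Pohozaev identities [14].

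Let $\kappa\ge1$ be the least number such that $|U|\le\kappa\max_{p\in A}|U\cdot x_p|$ for every nonempty $A\subset\{1,\dots,n_1\}$ and every $U\in\operatorname{span}\{x_p:p\in A\}$. It is finite for every set of samples.

**Lemma 3.4.** For each $v\in\mathbb R^{d+1}$ there is $V\in\mathbb R^{d+1}$ with

$$|V|\le2|v|,\qquad V\cdot v\ge\tfrac12|v|^2,\qquad|D\varphi(v)V-2\varphi(v)|\lesssim\kappa^2(1+|v|).$$

**Theorem 3.1.** Under Assumption 2.1 and (3.1), the following holds with probability at least $1-\delta$, for all $\eta>0$ simultaneously. The sequence $w(k)$ of successive principal roots is well defined and satisfies Condition 1, and

$$L(k)\le(1+\eta\lambda_0/2)^{-2k}L(0).$$

Moreover, for every $k\ge0$, equation (1.1) with $\bar w=w(k)$ has these properties.

- (a) If $\eta\le c\min\{\kappa^{-4},d^{-2}\}$, then $w(k+1)$ is its only root in $\mathbb R^{m(d+1)}$.
- (b) If $\eta^2L(k)\le c\lambda_0m/d^4$, then $w(k+1)$ is the only root that passes the loss test.
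- (c) If $\eta L(k)\le c\lambda_0^2m/d^4$, then $w(k+1)$ is the only root that passes the proximal test.

**Remark 3.1.** Linear convergence of the global minimizers is of the type known from [3, 6], and we have not optimized (3.1). The new assertions are (a)–(c).

Part (c) applies to arbitrary inner solvers. If the inner iterates keep $\Phi\le\Phi(w(k))$ and drive $\nabla\Phi$ to zero, they converge to the global minimizer. Indeed, this sublevel set is compact and contains only one stationary point.

We now turn to sharpness. For the rest of this section $\sigma=\tanh$, so $\varphi$ is odd. After the substitution $v_r=a_rw_r$, every neuron solves the same equation $v+D\varphi(v)^T\beta=\xi$, with its own right-hand side $\xi$. For large $\beta$ this equation has several branches of solutions. We distribute the neurons over the branches so that their contributions cancel.

**Definition 3.1.** A *balanced system* consists of:

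- a vector $\beta^*\in\mathbb R^n$ whose first $n_1$ entries vanish, with $|\beta^*|\ge2$, and radii $R\ge1$ and $0<\tau\le\tau_0$;
- smooth maps $W_1,\dots,W_\ell:\mathbb B_{R+1}\times\mathbb B_\tau\to\mathbb R^{d+1}$ with disjoint ranges, such that $W_i(\xi,\zeta)$ is a stationary point of
$$h_{\xi,\zeta}(v)=\tfrac12|v-\xi|^2+(\beta^*+\zeta)\cdot\varphi(v);$$
- continuous weights $q_1,\dots,q_\ell:\mathbb B_R\to[0,0.51]$ with sum $1$.

Put

$$M(\zeta)=\sum_i\int_{\mathbb B_R}q_i(\xi)\,\varphi(W_i(\xi,\zeta))\,d\gamma(\xi),\qquad t_R=\int_{|\xi|>R}\big(|\xi|^2+|\beta^*|\big)\,d\gamma(\xi).$$

We require $t_R\le0.01$ and, for a fixed sign $s\in\{\pm1\}$,

$$s\,\zeta\cdot M(\zeta)>C_1\tau t_R\quad\text{whenever }|\zeta|=\tau .\tag{3.6}$$

The universal constants $\tau_0\le1$ and $C_1$ are fixed in Section 5.6. The system is *stable* if $s=-1$ and there are sets $U_i$ such that every $W_i(\xi,\zeta)$ is an interior point of $U_i$ and minimizes $h_{\xi,\zeta}$ over $U_i$.

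A balanced system does not involve $m$ or $\eta$. It nevertheless produces exact roots at finite width.

**Lemma 3.5.** Suppose that $\lambda_0>0$ and that a balanced system exists. There are $\eta_*$ and $K$, independent of $m$, such that the following holds with probability tending to $1$ as $m\to\infty$. For every $\eta\ge\eta_*$ and every $\bar w$ satisfying Condition 1, equation (1.1) has at least $1.9^m$ roots with

$$\frac m{2\eta^2}\le L(w)\le\frac{Km}{\eta^2},\qquad\Phi(w)\le Km .\tag{3.7}$$

If the system is stable, these roots are local minimizers of $\Phi$.

We say that the samples are in *general position* if no two are parallel and there are $d+2$ boundary samples any $d+1$ of which are linearly independent. For $d=1$, the second requirement only asks that $n_2\ge3$.

**Lemma 3.6.** Samples in general position admit a balanced system.

**Lemma 3.7.** If $d\ge9$ and $0\in\Omega$, there are pairwise non-parallel samples, with $n_1=1$ and $n_2=(d+1)!$, that admit a stable balanced system.

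**Theorem 3.2.** Let $\sigma=\tanh$ and let the samples be in general position. There are $\eta_*$ and $K$, independent of $m$, such that the following holds with probability tending to $1$ as $m\to\infty$. For all $\eta\ge\eta_*$ and $k\ge0$:

- (a) equation (1.1) with $\bar w=w(k)$ has at least $1.9^m$ spurious roots satisfying (3.7);
- (b) they all pass the loss test if $\eta^2L(k)\ge Km$;
- (c) they all pass the proximal test if $\eta L(k)\ge Km$.

**Theorem 3.3.** For $\sigma=\tanh$ and the samples of Lemma 3.7, the conclusions of Theorem 3.2 hold with spurious roots that are local minimizers of $\Phi$.

**Remark 3.2.** By the central limit theorem, $e(w(0))$ tends in law to a non-constant Gaussian vector. Hence $L(0)$ and $1/L(0)$ are bounded in probability.

With probability tending to $1$, the loss test therefore determines every step when $\eta/\sqrt m\to0$, and it fails at the first step when $\eta/\sqrt m\to\infty$. The same holds for the proximal test with $\eta/m$. Together with parts (a), this gives the table in Section 1.1.

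**Remark 3.3.** Fix $\eta\ge\eta_*$. By (3.7), one step that solves (1.1) exactly can raise the loss from order $1$ to order $m$. The convergence theorem of [3] must therefore be read as a statement about (1.2). It is false for general sequences satisfying (1.1), and greater width does not repair it.

**Remark 3.4.** The proofs of Theorems 3.1 and 3.2 allow $n_1=0$, with $\kappa=1$. The same three thresholds thus hold for IGD in $L^2$ regression, the setting analyzed in [2].

## 4. Conclusion and Discussion

For wide two-layer PINNs, the implicit equation determines the IGD step only for learning rates of order $1$. A decrease of the loss extends this range to order $\sqrt m$, and a decrease of the proximal objective extends it to order $m$. None of these orders can be improved. The proximal objective is therefore the better quantity for an inner solver to monitor.

Sharpness refers to the order in $m$: the upper and lower constants depend on the samples and are far apart. Our constructions use tanh, and they do not show that a particular solver started at $\bar w$ reaches a spurious root. It also remains open whether spurious local minimizers occur for typical samples.

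## 5. Appendix

### 5.1 Proof of Lemma 3.1

By independence and (2.1),

$$\mathbb E\|G(w(0))-G^\infty\|_F^2\lesssim d^4/m,\qquad\mathbb EL(0)\lesssim d^2 .$$

The variable $\operatorname{avg}\rho_r^8$ has mean $O(d^4)$ and variance $O(d^8/m)$. Condition (3.1) gives $m\ge Cd^4/(\lambda_0^2\delta)\gtrsim1/\delta$. The inequalities of Markov and Chebyshev now give the first, third and fourth bounds. The second follows from the Gaussian tail bound and a union bound over $r$. ∎

### 5.2 Proof of Lemma 3.2

Multiply the first equation of (2.2) by $w_r$ and use (2.1):

$$|w_r|^2\le|w_r||\bar w_r|+C|\beta|(1+|w_r|)^2 .$$

For small $c_0$ this forces $|w_r|\le\max\{1,2|\bar w_r|\}$, so $1+|w_r|\le2\rho_r$. Then $|w_r-\bar w_r|\le\|D\varphi(w_r)\|\,|\beta|\lesssim|\beta|\rho_r^2$. ∎

### 5.3 Proof of Lemma 3.3

Call a root *small* if $|\beta|\le\beta_{\rm out}$. By (3.3) and Condition 1, $\max_r|\bar w_r-w_r(0)|\le1$. By Lemma 3.2, the points $w(0)$ and $\bar w$ and all small roots lie in the compact convex set

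$$\mathcal K=\{w:\ 1+|w_r|\le2\rho_r,\ \ |w_r-w_r(0)|\le2C_0\beta_{\rm out}\rho_r^2\ \text{ for all }r\}.$$

For $w,\tilde w\in\mathcal K$, (2.1) gives

$$\|J(w)-J(\tilde w)\|\lesssim\big(\operatorname{avg}\rho_r^4|w_r-\tilde w_r|^2\big)^{1/2}\le B^2|w-\tilde w|/\sqrt m .\tag{5.1}$$

The first inequality and (3.2) show that $\|J(w)-J(w(0))\|\le Cd^2\beta_{\rm out}$. We fix $c_1$ so that this is at most $\sqrt{\lambda_0}/20$. Then $|J(w)^T\theta|\ge0.8\sqrt{\lambda_0}\,|\theta|$ on $\mathcal K$.

If $\bar J$ is the mean of $J$ over a segment in $\mathcal K$, then $\|\bar J-J(w)\|\le\sqrt{\lambda_0}/10$. Consequently,

$$\theta^T\bar JJ(w)^T\theta\ge\tfrac78|J(w)^T\theta|^2\ge\tfrac12\lambda_0|\theta|^2 .$$

*Bounds for a small root.* Using the segment from $\bar w$ to $w$, we have $e(\bar w)=(I+\eta\bar JJ(w)^T)e(w)$. Thus

$$e(w)\cdot e(\bar w)\ge|e(w)|^2+\tfrac78\eta|J(w)^Te(w)|^2\ge(1+\eta\lambda_0/2)|e(w)|^2 .$$

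This proves (3.4), and hence $|\beta|\le\beta_{\rm in}$. Since $w-\bar w=-\eta J(w)^Te(w)$, it also gives

$$\Phi(w)\le\tfrac47\eta\,|e(w)||e(\bar w)|\le3L(\bar w)/\lambda_0 .\tag{5.2}$$

*Uniqueness.* Let $w,\tilde w$ be small roots with multipliers $\beta,\tilde\beta$. Put $\Delta=w-\tilde w$, and let $\bar J$ be the mean of $J$ between them. Then $\beta-\tilde\beta=\eta\bar J\Delta/\sqrt m$, so

$$\Delta+\eta\bar J^T\bar J\Delta=\sqrt m\,\big[(J(\tilde w)-\bar J)^T\tilde\beta-(J(w)-\bar J)^T\beta\big].$$

Multiplying by $\Delta$ and using (5.1) gives $|\Delta|^2\le CB^2\beta_{\rm in}|\Delta|^2$. By (3.3), $\Delta=0$.

*Existence.* The set of $\eta\ge0$ for which a small root exists contains $0$. It is closed because $\mathcal K$ is compact. At a small root,

$$\nabla^2\Phi=I+\eta J^TJ+\operatorname{diag}\big(a_r\nabla^2(\beta\cdot\varphi)(w_r)\big)\succeq(1-CB^2\beta_{\rm in})I\succ0,$$

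and $|\beta|\le\beta_{\rm in}<\beta_{\rm out}$. By the implicit function theorem the set is also open in $[0,\infty)$, so it is all of $[0,\infty)$.

*The other roots.* Let $|\beta|>\beta_{\rm out}$. The first bound in (3.5) follows from $L=m|\beta|^2/(2\eta^2)$.

For the second, put $\Delta=w-\bar w$ and $X=|\Delta|/\sqrt m=|J(w)^T\beta|$. For a unit vector $\theta$,

$$|D\varphi(\bar w_r)^T\theta|\le|D\varphi(w_r)^T\theta|+C\rho_r^2\min\{1,|\Delta_r|\}.$$

This follows from the bound on $D^2\varphi$ if $|\Delta_r|\le1$, and from the bound on $D\varphi(\bar w_r)$ otherwise. By Cauchy–Schwarz, $\operatorname{avg}\rho_r^4\min\{1,|\Delta_r|^2\}\lesssim d^2X$. Therefore

$$|J(w)^T\theta|\ge0.8\sqrt{\lambda_0}-Cd\sqrt X .$$

So either $Cd\sqrt X\ge0.3\sqrt{\lambda_0}$, or $X\ge\frac12\sqrt{\lambda_0}\,\beta_{\rm out}$. In both cases $X\gtrsim\lambda_0/d^2$, which proves (3.5).

Finally, $\Phi$ is coercive, so it attains its minimum at a root. By (3.1), (3.2), (3.5) and (5.2), every other root has a larger value of $\Phi$ than the small root. ∎

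### 5.4 Proof of Lemma 3.4

Whenever $|V|\le2|v|$, the boundary components of $D\varphi(v)V-2\varphi(v)$ have norm $O(1+|v|)$. The $p$-th interior component, multiplied by $\sqrt{n_1}$, is

$$(V_0-2v_0)\sigma'+2\big(|v'|^2-V'\cdot v'\big)\sigma''+(V\cdot x_p)\big(v_0\sigma''-|v'|^2\sigma'''\big),\tag{5.3}$$

with the derivatives evaluated at $v\cdot x_p$.

If $|v'|^2\le64\kappa^2(1+|v|)$, take $V=v$. Then (5.3) is $O(1+|v|+|v'|^2)$, as required.

Otherwise $|v|>1$. Let $A=\{p:|v\cdot x_p|\le2\log|v|\}$, and let $U$ be the orthogonal projection of $v$ onto $\operatorname{span}\{x_p:p\in A\}$. Then

$$|U|\le2\kappa\log|v|\le2\kappa\sqrt{|v|}\le|v'|/4 .$$

Take $V=t(v-U)$ with $t=|v'|^2/(|v'|^2-U'\cdot v')\in[\frac45,\frac43]$. Then $|V|\le2|v|$ and $V\cdot v=t(|v|^2-|U|^2)\ge\frac12|v|^2$.

The first term of (5.3) is $O(|v|)$. The second vanishes by the choice of $t$. The third vanishes for $p\in A$. For $p\notin A$ it is $O(|v|)$, because then $|\sigma''|+|\sigma'''|\lesssim|v|^{-2}$. ∎

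### 5.5 Proof of Theorem 3.1

We work on the event (3.2). If $w(0),\dots,w(k-1)$ satisfy Condition 1, then Lemmas 3.2 and 3.3 give the stated bound on $L(k)$, and

$$|w_r(k)-w_r(0)|\le C_0\rho_r^2\,\frac{\eta|e(w(0))|}{\sqrt m}\sum_{t\ge1}(1+\eta\lambda_0/2)^{-t}=C_0\beta_{\rm in}\rho_r^2 .$$

So Condition 1 holds for all $k$. The principal root passes both tests, and (b) and (c) follow from (3.5).

For (a), let $w$ be any root. Put $X^2=\operatorname{avg}|w_r|^2$ and $\bar X^2=\operatorname{avg}|\bar w_r|^2\lesssim d$. Let $V_r$ be the vector that Lemma 3.4 assigns to $w_r$. Multiply the first equation of (2.2) by $V_r$, average over $r$, and use the second equation. This gives

$$\tfrac12X^2-2X\bar X+\frac{2|\beta|^2}\eta\le C\kappa^2|\beta|(1+X)\le\frac{|\beta|^2}\eta+\tfrac12C^2\kappa^4\eta\,(1+X^2).$$

If $C^2\kappa^4\eta\le\frac12$, it follows that

$$|\beta|^2/\eta\le\tfrac14+2X\bar X-\tfrac14X^2\le\tfrac14+4\bar X^2\lesssim d .$$

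For $\eta\le c/d^2$ we thus have $|\beta|\le c_0$. Lemma 3.2 and (2.1) now give

$$|e(w)-e(\bar w)|/\sqrt m\lesssim|\beta|\operatorname{avg}\rho_r^4\lesssim d^2|\beta| .$$

Hence $|\beta|\le\eta|e(\bar w)|/\sqrt m+C\eta d^2|\beta|$. For small $c$ this yields $|\beta|\le\eta\lambda_0\beta_{\rm in}\le\beta_{\rm out}$, so $w$ is the principal root. ∎

### 5.6 Proof of Lemma 3.5

Put $v_r=a_rw_r$, $\xi_r=a_rw_r(0)$ and $\bar\xi_r=a_r\bar w_r$. The $\xi_r$ are independent with law $\gamma$. Define

$$\mathcal L(v,\beta)=\operatorname{avg}\Big(\tfrac12|v_r-\bar\xi_r|^2+\beta\cdot\varphi(v_r)\Big)-\frac{\beta\cdot b}{\sqrt m}-\frac{|\beta|^2}{2\eta}.$$

Then $\Phi(w)/m=\max_\beta\mathcal L(v,\beta)$, and the stationary points of $\mathcal L$ are exactly the solutions of (2.2).

*Step 1: assigning branches.* Let $\mathcal I=\{r:|\xi_r|\le R\}$. By the law of large numbers, with probability tending to $1$,

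$$\frac1m\sum_{r\notin\mathcal I}\big(|\xi_r|^2+|\beta^*|\big)\le2t_R .\tag{5.4}$$

In particular $|\mathcal I|\ge0.99m$. Call a labeling $(i_r)_{r\in\mathcal I}$ *good* if

$$\sup_{|\zeta|\le\tau}\Big|\frac1m\sum_{r\in\mathcal I}\varphi(W_{i_r}(\xi_r,\zeta))-M(\zeta)\Big|\le t_R .\tag{5.5}$$

Draw the labels independently with probabilities $q_i(\xi_r)$. The summands are bounded and uniformly Lipschitz in $\zeta$. By the law of large numbers on a finite net, (5.5) holds with joint probability tending to $1$.

Hence, with probability tending to $1$ over the initialization, the good labelings have conditional probability at least $\frac12$. Each single labeling has probability at most $0.51^{0.99m}$, and $0.51^{-0.99}>1.94$. So there are at least $1.9^m$ good labelings for large $m$.

The quantity $C_0\beta_{\rm in}\max_r\rho_r^2$ tends to $0$ in probability. We may therefore assume, for all $\bar w$ satisfying Condition 1, that $\max_r|\bar\xi_r-\xi_r|\le1$ and that replacing $\xi_r$ by $\bar\xi_r$ changes the average in (5.5) by at most $t_R$. We also take $m$ so large that $|b|/\sqrt m\le t_R$, and set $\eta_*=(|\beta^*|+1)/t_R$. None of these events depends on $\eta$ or $\bar w$.

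*Step 2: the remaining neurons.* Fix a good labeling. In $\mathcal L$, substitute $\beta=\beta^*+\zeta$ and $v_r=W_{i_r}(\bar\xi_r,\zeta)$ for $r\in\mathcal I$. This gives a smooth function $\mathcal R(\hat v,\zeta)$ of $\hat v=(v_r)_{r\notin\mathcal I}$ and $\zeta\in\mathbb B_\tau$.

Since $\beta^*$ has only boundary entries,

$$|\beta\cdot\varphi(v)|+|\beta\cdot D\varphi(v)v|\le2|\beta^*|+C\tau(1+|v|)^2 .\tag{5.6}$$

So $\mathcal R$ is coercive in $\hat v$, uniformly in $\zeta$, if $\tau_0$ is small. We choose $(\hat v,\zeta)$ as follows.

- If $s=+1$, take a joint minimizer of $\mathcal R$.
- If the system is stable, the term of each $r\in\mathcal I$ is a minimum over $U_{i_r}$ of affine functions of $\zeta$. So $\mathcal R$ is strictly concave in $\zeta$. Let $\hat v$ minimize $\Psi(\hat v)=\max_{|\zeta|\le\tau}\mathcal R(\hat v,\zeta)$, and let $\zeta$ be the unique maximizer. By Danskin's theorem, uniqueness of the maximizer gives $\nabla\Psi=\nabla_{\hat v}\mathcal R$.

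These are the only two kinds of system that we use; in Definition 3.1, the sign $s=-1$ is admitted only for stable systems. In both cases $\nabla_{\hat v}\mathcal R=0$. Moreover, either $\nabla_\zeta\mathcal R=0$, or $|\zeta|=\tau$ and $s\,\zeta\cdot\nabla_\zeta\mathcal R\le0$.

*Step 3: excluding the second alternative.* For $r\notin\mathcal I$, multiply $v_r+D\varphi(v_r)^T\beta=\bar\xi_r$ by $v_r$ and use (5.6). For small $\tau_0$ this gives

$$|\varphi(v_r)|\lesssim(1+|v_r|)^2\lesssim|\xi_r|^2+|\beta^*| .\tag{5.7}$$

Because the $W_i$ are stationary points,

$$\nabla_\zeta\mathcal R=\operatorname{avg}\varphi(v_r)-b/\sqrt m-\beta/\eta .$$

By Step 1 and (5.7), $|\nabla_\zeta\mathcal R-M(\zeta)|\le C_1t_R$ for a universal constant, which we take as $C_1$. Now (3.6) excludes the second alternative. Hence $(v,\beta)$ is stationary for $\mathcal L$ and gives a root.

We have $1\le|\beta|\le|\beta^*|+1$. Also, $\operatorname{avg}|v_r-\bar\xi_r|^2$ is bounded independently of $m$ and $\eta$, by (5.4), (5.7) and the boundedness of the $W_i$. This proves (3.7). Different labelings give different roots, since the $W_i$ have disjoint ranges.

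*Step 4: local minimality.* In the stable case, every $\tilde w$ near the root $w$ has $a_r\tilde w_r\in U_{i_r}$ for $r\in\mathcal I$. With $\tilde v_r=a_r\tilde w_r$,

$$\frac{\Phi(\tilde w)}m\ge\max_{|\zeta|\le\tau}\mathcal L(\tilde v,\beta^*+\zeta)\ge\Psi\big((\tilde v_r)_{r\notin\mathcal I}\big)\ge\min\Psi=\mathcal L(v,\beta)=\frac{\Phi(w)}m .\qquad∎$$

### 5.7 Proof of Lemma 3.6

In this subsection and the next, $\varepsilon$ is a small parameter and $R=\varepsilon^{-1/2}$. Constants may depend on everything except $\varepsilon$. Both proofs use the following estimate.

**Lemma 5.1.** Let $\sigma=\tanh$. Let $v^*$ range over a compact set, and let the samples range over a compact family of pairwise non-parallel configurations. There is an integer $\nu$ such that, uniformly and for all small $t>0$,

$$\int_{|v-v^*|\le t}D\varphi(v)D\varphi(v)^T\,dv\succeq t^\nu I .$$

*Proof.* For a unit vector $\theta$, the analytic map $D\varphi^T\theta$ is not identically zero (Remark 2.1). By compactness in $\theta$, $v^*$ and the samples, there is $k$ such that its Taylor polynomial of degree $k$ at $v^*$ has coefficient norm bounded below. After rescaling to the unit ball, this polynomial has $L^2$ norm at least $ct^k$, while the remainder is $O(t^{k+1})$. Take $\nu=2k+d+2$. ∎

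We will place the neurons near two opposite points, with a distribution that is symmetric to very high order. All $n$ components of the odd map $\varphi$ then nearly cancel at once.

*Step 1: a critical point near the origin.* Relabel the samples so that $y_1,\dots,y_{d+1}$ are the rows of an invertible matrix $Y$ and $y_{d+2}=\sum_{j\le d+1}\alpha_jy_j$, with all $\alpha_j\ne0$. Choose $z$ with $\alpha_jz_j>0$ for all $j$, and with $|z_1|$ so large that $(\alpha\cdot z)\sum_j\alpha_j/z_j>1$. By the determinant formula for a rank-one perturbation, the symmetric matrix

$$A=2Y^T\big[\operatorname{diag}(\alpha_jz_j)-(\alpha\cdot z)\alpha\alpha^T\big]Y$$

is invertible. Put $v^*=\varepsilon Y^{-1}z$ and

$$\psi(v)=\sigma(v\cdot y_{d+2})-\sum_{j\le d+1}\alpha_j\frac{\sigma'(\varepsilon\alpha\cdot z)}{\sigma'(\varepsilon z_j)}\,\sigma(v\cdot y_j).$$

Then $\nabla\psi(v^*)=0$. Using $\sigma''=-2\sigma\sigma'$, we find

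$$\nabla^2\psi(v^*)=2\sigma'(\varepsilon\alpha\cdot z)\,Y^T\big[\operatorname{diag}(\alpha_j\sigma(\varepsilon z_j))-\sigma(\varepsilon\alpha\cdot z)\alpha\alpha^T\big]Y=\varepsilon(A+o(1)).$$

Define $\beta^*$ by $\beta^*\cdot\varphi=\varepsilon^{-6}\psi$. It has only boundary entries, and $|\beta^*|$ is of order $\varepsilon^{-6}$.

*Step 2: two branches.* Let $T_\pm(v,\zeta)=D\varphi(v)^T(\beta^*+\zeta)\pm v$. As $\varepsilon\to0$, the maps $(y,\zeta)\mapsto\varepsilon^2T_\pm(v^*+\varepsilon^3y,\zeta)$ converge to $Ay$ with all derivatives, uniformly on compact sets.

Let $U$ be the ball of radius $2\|A^{-1}\|\varepsilon^3$ about $v^*$. By the inverse function theorem, for $|\xi|\le\varepsilon^{-2}$ and $|\zeta|\le1$, the equation $T_\pm(v,\zeta)=\xi$ has a unique solution $F_\pm(\xi,\zeta)$ in $U$. These solutions satisfy

$$F_\pm=O(\varepsilon),\qquad D_\xi F_\pm=\varepsilon^5(A^{-1}+o(1)),$$

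and each of their derivatives of positive order is $O(\varepsilon^3)$.

Since $D\varphi$ is even, $W_1=F_+$ and $W_2=-F_-$ are both stationary points of $h_{\xi,\zeta}$. They take values in the disjoint sets $U$ and $-U$.

*Step 3: the weights.* In this step $\zeta=0$, and $N$ is a fixed integer to be chosen in Step 4. Put $S(\xi)=\xi+2F_-(\xi)$. Then $T_+(F_-(\xi))=S(\xi)$, so $F_-=F_+\circ S$ on $\mathbb B_{4R}$. The map $S$ is injective there, and $\mathbb B_{R-1}\subset S(\mathbb B_R)\subset\mathbb B_{R+1}$. Its Jacobian with respect to $\gamma$ is

$$\omega(\xi)=\det DS(\xi)\,\exp\big(-2\xi\cdot F_-(\xi)-2|F_-(\xi)|^2\big).$$

In every $C^k(\mathbb B_{4R})$ we have $S-\mathrm{id}=O(\varepsilon)$ and $\omega-1=O(\varepsilon^{1/2})$. Hence the operator $Q\chi=\frac12(\chi-\omega\cdot\chi\circ S)$ satisfies

$$\|Q\chi\|_{C^k(\mathbb B_t)}\le C_k\,\varepsilon^{1/2}\|\chi\|_{C^{k+1}(\mathbb B_{t+1})}\qquad(t\le3R).$$

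Put $q=\frac12\sum_{j=0}^{2N-1}Q^j1$. On $\mathbb B_{2R}$ we then have $q=\frac12+O(\varepsilon^{1/2})$ and

$$q+\omega\cdot q\circ S=2(I-Q)q=1-Q^{2N}1=1+O(\varepsilon^N).$$

Take $q_1=q$ and $q_2=1-q$. For any bounded measurable $\chi$ on $U$, the change of variables $\xi\mapsto S(\xi)$ gives

$$\int_{\mathbb B_R}q_2\,\chi(F_-)\,d\gamma=\int_{\mathbb B_R}q_1\,\chi(F_+)\,d\gamma+O(\varepsilon^N)\sup|\chi| .\tag{5.8}$$

Here we used that the Gaussian mass outside $\mathbb B_{R-1}$ is smaller than any power of $\varepsilon$.

*Step 4: verification of (3.6).* Since $\varphi$ is odd, (5.8) with $\chi=\varphi$ gives $M(0)=O(\varepsilon^N)$.

On $U$, let $H=\nabla^2(\beta^*\cdot\varphi)=\varepsilon^{-5}(A+o(1))$. At $\zeta=0$ we have $D_\zeta F_\pm=-(H\pm I)^{-1}D\varphi^T$, evaluated at $F_\pm$. Apply (5.8) to $\chi=D\varphi\,(H-I)^{-1}D\varphi^T$, and use $(H-I)^{-1}-(H+I)^{-1}=2(H^2-I)^{-1}$. The result is

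$$DM(0)=2\int_{\mathbb B_R}q\,\big[D\varphi\,(H^2-I)^{-1}D\varphi^T\big](F_+)\,d\gamma+O(\varepsilon^N).$$

Now $(H^2-I)^{-1}\succeq c\varepsilon^{10}I$. Also $|\det D_\xi F_+|\le1$, and $F_+(\mathbb B_1)$ contains a ball of radius $c\varepsilon^5$ with center in $\mathbb B_1$. By Lemma 5.1, the integral is at least $c\varepsilon^{10+5\nu}I$, where $\nu$ does not depend on $N$.

Set $N_0=5\nu+11$, $N=2N_0+2$ and $\tau=\varepsilon^{N_0+1}$. The second derivatives of $M$ are bounded, so for $|\zeta|=\tau$ and small $\varepsilon$,

$$\zeta\cdot M(\zeta)\ge\varepsilon^{N_0}\tau^2-C\tau^3-C\varepsilon^N\tau\ge\tfrac12\varepsilon^{2N_0+1}\tau .$$

Since $t_R$ is smaller than any power of $\varepsilon$, a sufficiently small $\varepsilon$ gives a balanced system with $s=+1$. ∎

### 5.8 Proof of Lemma 3.7

*Step 1: the samples.* Let $\ell=d+1\ge10$. Identify $\mathbb R^d$ isometrically with $\{z\in\mathbb R^\ell:\sum_iz_i=0\}$, on which permutations $\pi$ act. For $z\in\mathbb R^\ell$, define

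$$\Gamma(z)=\sum_{i=1}^\ell\big(z_i,\ z_i\sigma'(z_i),\ \sigma(z_i),\ z_i^2\sigma''(z_i),\ \sigma''(z_i)\big)\in\mathbb R^5 .$$

The five functions summed here are odd and analytic, and they have different orders of growth at $+\infty$. Their derivatives are therefore linearly independent on $(2,\infty)$. Choose five distinct points of this interval at which the derivative vectors are independent.

Let $z^0$ have distinct entries, consisting of these points, their negatives, further opposite pairs, and a zero if $\ell$ is odd. Then $\Gamma(z^0)=0$ and $D\Gamma(z^0)$ is onto. So for a small fixed $\mu>0$ there is a continuous path $z=z(t)$, $t\in[-1,1]$, with distinct entries, with $|z|^2>4$, and with

$$\Gamma(z(t))=\mu\,(0,0,t,1,1).\tag{5.9}$$

Take the interior sample $x_1=(T/2,0)$ and the $\ell!$ boundary samples $y_\pi=(0,\varrho\,\pi z)$. Here $\varrho>0$ is fixed so small that $\varrho\,\pi z\in\Omega$ for all $t$. No two samples are parallel, because $\pi z=-z$ would force $\Gamma(z)=0$. All estimates below are uniform in $t$.

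*Step 2: local minima.* Let

$$\psi(v')=\frac1{\ell!}\sum_\pi\sigma(\varrho\,\pi z\cdot v')=\theta\cdot\varphi(v),$$

where $\theta$ is the unit vector with zero interior entry and equal positive boundary entries. Let $v^{(i)}\in\mathbb R^d$ be $\varrho^{-1}$ times the projection of the $i$-th coordinate vector. Then $\varrho\,\pi z\cdot v^{(i)}=(\pi z)_i$, and (5.9) gives

$$\psi(v^{(i)})=\frac{\mu t}\ell,\qquad v^{(i)}\cdot\nabla\psi(v^{(i)})=0,\qquad v^{(i)}\cdot\nabla^2\psi(v^{(i)})\,v^{(i)}=\frac\mu\ell .$$

The permutations fixing $i$ act irreducibly and nontrivially on the orthogonal complement of $v^{(i)}$. Hence $\nabla\psi(v^{(i)})=0$, the vector $v^{(i)}$ is an eigenvector of the Hessian, and the Hessian is scalar on the complement.

To find this scalar, evaluate the Hessian on the difference of two coordinate vectors other than the $i$-th. The result is a positive multiple of

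$$\sum_j\sigma''(z_j)\sum_{j',j''\ne j}(z_{j'}-z_{j''})^2=2\sum_j\sigma''(z_j)\big[(\ell-1)|z|^2-\ell z_j^2\big]=2\mu\big[(\ell-1)|z|^2-\ell\big]>0 .$$

So $\nabla^2\psi\succeq cI$ on disjoint closed balls of some fixed radius $r_1$ about the points $v^{(i)}$.

*Step 3: the branches.* Put

$$\beta^*=\theta/\varepsilon,\qquad q_i=1/\ell,\qquad U_i=\{v:|v_0|\le3R,\ |v'-v^{(i)}|\le r_1\}.$$

On $U_i$, each derivative of $\varphi$ is $O(1/\varepsilon)$. For $|\xi|\le2R$ and $|\zeta|\le\varepsilon^2$, we therefore have $\frac12I\preceq\nabla^2h_{\xi,\zeta}\preceq C\varepsilon^{-1}I$ on $U_i$.

Let $W_i(\xi,\zeta)$ be the minimizer of $h_{\xi,\zeta}$ over $U_i$. At $\zeta=0$, its time component is $\xi_0$, and its spatial component depends only on $\xi'$ and equals $v^{(i)}+O(\varepsilon^{1/2})$. By strong convexity, the term $\zeta\cdot\varphi$ moves the minimizer by $O(\varepsilon)$. So $W_i$ is interior to $U_i$ and smooth. Implicit differentiation gives $\|D^2M\|\le\varepsilon^{-\nu'}$ for some fixed $\nu'\ge0$.

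*Step 4: verification of (3.6).* The function $\varphi_1$ is odd in $v_0$, so the interior entry of $M(0)$ vanishes. The boundary entries are all equal, by permutation symmetry. Moreover,

$$\theta\cdot M(0)=\gamma(\mathbb B_R)\,\mu t/\ell+O(\varepsilon^{1/2}),$$

and this quantity is continuous in $t$. For small $\varepsilon$ it has opposite signs at $t=\pm1$. We choose $t$ so that $M(0)=0$.

The map $W_1(\cdot,0)$ is the inverse of a gradient map whose derivative lies between $I$ and $C\varepsilon^{-1}I$. It is therefore $1$-Lipschitz, and its image of $\mathbb B_1$ contains a ball of radius $c\varepsilon$ with center in a fixed compact set. By Lemma 5.1,

$$-DM(0)=\frac1\ell\sum_i\int_{\mathbb B_R}\big[D\varphi\,(\nabla^2h_{\xi,0})^{-1}D\varphi^T\big](W_i)\,d\gamma\succeq\varepsilon^{\nu+2}I .$$

With $\tau=\varepsilon^{\nu+\nu'+3}$, we obtain $-\zeta\cdot M(\zeta)\ge\frac12\varepsilon^{\nu+2}\tau^2$ for $|\zeta|=\tau$. Again $t_R$ is smaller than any power of $\varepsilon$. A sufficiently small $\varepsilon$ thus gives a stable balanced system. ∎

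### 5.9 Proof of Theorems 3.2 and 3.3

By Remark 2.1, Assumption 2.1 holds. Apply Theorem 3.1 with $\delta=m^{-1/2}$, which satisfies (3.1) for large $m$. With probability tending to $1$, every $w(k)$ then satisfies Condition 1, for every $\eta$.

Apply Lemma 3.5 to the system of Lemma 3.6, which has $s=+1$, or to the stable system of Lemma 3.7. The resulting roots have $|\beta|\ge1>\beta_{\rm out}$, so they are spurious by Lemma 3.3. Assertions (b) and (c) follow from (3.7) and $\Phi(w(k))=\eta L(k)$. In the stable case, the roots are local minimizers. ∎
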